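# Rating without Order: A Sharp 1/n Collusion Threshold for Decoupled Rating Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

The Rating-through-Voting method of Allahbakhsh and Ignjatovic assesses credibility from the concurrence of votes alone. It uses the order of the rating levels only afterwards, to turn each product's credibility degrees into a score. We determine how much collusion such a *decoupled* design can withstand. In our model all $N$ voters rate all $L$ products on a scale of $n$ levels. Honest votes are independent and unbiased, though not necessarily identically distributed, and up to a fraction $\beta$ of the voters vote arbitrarily.

If $\beta<1/n$, some decoupled method has error tending to zero as $N$ and $L$ grow. If $1/n\le\beta\le1/2$, no decoupled method with a fixed piecewise Lipschitz scoring rule achieves this. In that range, those which score by a weighted average suffer at least one twelfth of the worst-case bias of the plain average, for every $N$ and $L$. By contrast, methods which use the order tolerate every $\beta<1/2$. We also show that, for $n\ge3$ and $\beta<1/n$, the best weighted mean with one concurrence-based trust rank per voter has limiting error $\Theta(n^2\beta^2)$.

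## 1. Introduction

Online markets summarize the opinions of their customers in rating scores. These scores influence sales, so groups of users have an incentive to distort them. A common defence is to judge each voter by her record over many products and to discount the votes which look unreliable.

Iterative filtering [4, 7] does this by measuring how far a voter's ratings lie from provisional scores. Allahbakhsh and Ignjatovic [1] proposed a different principle. Each product becomes an election whose candidates are the rating levels. A first stage computes a credibility degree for every level, looking only at who voted together with whom. A second stage converts the credibility degrees of a product into its score. The authors present this separation as the distinguishing feature of their method, and report strong resistance to collusion in experiments. They leave the use of the order of the levels for future work.

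How far can their results be improved while the separation is kept? We allow the first stage to be any procedure that ignores the names of the levels, with no limit on its running time. We measure how accurately the resulting scores estimate the common mean of the honest votes.

The answer changes abruptly when the colluders make up a fraction $1/n$ of the voters. Below this fraction their influence can be removed in the limit of many voters and products. From this fraction on, no first stage followed by a weighted average improves on the bias of the plain average by more than a constant factor. On a ten-point scale, a coalition of 10% forces an error of at least $5/22$ of a point on all such methods, and a coalition of 20% forces a full point. More data does not help. Longer lists of levels were reported in [1] to help against random voters, but the tolerable fraction of colluders falls as the scale becomes finer.

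Section 2 defines the model and states the results. Section 3 presents an algorithm which reaches the threshold. Section 4 proves the lower bounds through four attack scenarios. Section 5 discusses related work, and Section 6 concludes.

## 2. Preliminaries

### 2.1 Definitions

There are $N$ voters and $L$ products, also called lists. The rating levels are $[n]=\{1,\dots,n\}$, where $n\ge2$. Voter $r$ casts a vote $X_{rl}\in[n]$ on every list $l$. We fix an integer $K$ with $1\le K\le N/2$, known to the rating method, and put $\beta=K/N$.

An **instance** consists of a coalition $C$ of at most $K$ voters, qualities $q_1,\dots,q_L\in[1,n]$, and a distribution of the votes. Let $H$ be the complement of $C$. The votes $X_{rl}$ with $r\in H$ must be mutually independent and satisfy $\mathbb E X_{rl}=q_l$. The votes of $C$ are arbitrary and may depend on those of $H$.

The **error** of a possibly randomized method with scores $\hat q_1,\dots,\hat q_L$ is
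$$\sup_{\text{instances}}\ \frac1L\sum_{l=1}^L\mathbb E\,|\hat q_l-q_l| .$$

A **credibility assessment** maps $X$ to vectors $\rho_1,\dots,\rho_L$ in the simplex $\Delta$ of probability vectors on $[n]$. For permutations $\pi=(\pi_1,\dots,\pi_L)$ of the levels, define $(\pi X)_{rl}=\pi_l(X_{rl})$ and $(\pi\rho)_{l,\pi_l(i)}=\rho_{li}$. The assessment is **decoupled** if $\rho(\pi X)$ has the same distribution as $\pi\rho(X)$ for every fixed $X$ and $\pi$.

A decoupled assessment is **voter-weighted** if $\rho_{li}=\sum_{r:X_{rl}=i}w_r$. Here the trust ranks $w=w(X)$ form a probability vector whose distribution is the same for $X$ and $\pi X$.

A **decoupled method** is a decoupled assessment followed by a measurable **aggregator** $R:\Delta\to\mathbb R$, so that $\hat q_l=R(\rho_l)$. The method is **averaging** if its aggregator is
$$R_p(\rho)=\frac{\sum_i i\,\rho_i^{\,p}}{\sum_i\rho_i^{\,p}}\qquad\text{for some }1\le p<\infty .$$
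An aggregator is **piecewise Lipschitz** if $\Delta$ is a union of finitely many sets on each of which it is Lipschitz.

For every value of its exponent $\alpha$, the algorithm of [1] is a voter-weighted assessment once its output is rescaled to sum to one on each list. The aggregators proposed there are the $R_p$ and the choice of the most credible level. All of them are piecewise Lipschitz.

### 2.2 Overview of the Results

Put
$$D=(n-1)\beta,\qquad k=\lceil1/\beta\rceil,\qquad \varepsilon=\sqrt{\frac{\ln N}{N}}+L^{-1/5}.$$
We write $c_n$ for constants which depend only on $n$.

The quantity $D$ is the worst-case bias of the plain average. Indeed, the colluders contribute at most $D$ to its error, and the honest noise contributes at most $(n-1)/(2\sqrt N)$. The error equals $D$ if all honest voters vote $1$ and $K$ colluders vote $n$.

**Theorem 1.**

(a) *If $\beta<1/n$, some decoupled averaging method has error at most $c_n\varepsilon/(1-n\beta)$.*

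(b) *If $1/n\le\beta\le1/2$, then for all $N$ and $L$ every decoupled averaging method has error at least $\max\{1/6,\ D/12\}$. If also $2k\le n$, its error is at least $n/k-1$.*

When $1/\beta$ is an integer and $\beta\ge2/n$, the last bound exceeds $D-1$. In that case, decoupled averaging removes less than one rating level of the plain average's bias, however long the scale is.

The threshold stays at $1/n$ for a much wider class of aggregators.

**Theorem 2.** *For every piecewise Lipschitz aggregator $R$ on $n$ levels there is an $\eta>0$ with the following property. For all $N$, $L$ and $1/n\le\beta\le1/2$, every decoupled method with aggregator $R$ has error at least $\eta$.*

The method of Theorem 1(a) trusts different voters on different products. The next result measures the cost of keeping one trust rank per voter.

**Theorem 3.** *Let $n\ge3$, $\beta<1/n$ and $L\ge k$. Every voter-weighted method with aggregator $R_p$ has error at least $(2k)^{1-p}D^2/15$. Some voter-weighted method with aggregator $R_1$ has error at most $4D^2+c_n\varepsilon/(1-n\beta)$.*

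For comparison we include the following bound, which rests on a standard argument from robust statistics [10].

**Proposition 4.** *If $\beta<1/2$, some method which uses the order of the levels has error at most $c_n\varepsilon/(1-2\beta)$.*

The table gives the best error in each class as $N,L\to\infty$ with $n\ge3$ and $\beta$ fixed. The constants in $\Theta$ are absolute.

| Class of methods | $0<\beta<1/n$ | $1/n\le\beta<1/2$ |
|---|---|---|
| Plain average | $D$ | $D$ |
| Voter-weighted, aggregator $R_1$ | $\Theta(D^2)$ | $\Theta(D)$ |
| Decoupled averaging | $0$ | $\Theta(D)$ |
| Unrestricted | $0$ | $0$ |

## 3. Rating through Juries

### 3.1 Basic Concepts and Notation

Throughout this section $\beta<1/2$, and hence $N\ge3$. Put
$$\delta=3n^{3/2}\varepsilon,\qquad t=\lceil n/\delta\rceil+2 .$$
We assume $\delta\le1$, since otherwise the plain average satisfies all of the claimed upper bounds.

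An *explanation* of the votes is a tuple $\mathcal E=(S,f_1,\dots,f_L)$. Here $S$ is a set of at least $N-K$ voters, and each $f_l$ has the form $f_l(i)=\pi_l(i)-x_l$, with $\pi_l$ a permutation of $[n]$ and $x_l\in[1,n]$. An explanation thus guesses who is honest, what the labels mean, and what the qualities are. The *true explanation* $\mathcal E^*$ has $S=H$ and $f_l^*(i)=i-q_l$.

For a function $f:[n]\to\mathbb R$ and a set $A$ of voters, write
$$\langle f,A\rangle_l=\frac1N\sum_{r\in A}f(X_{rl}).$$
This is linear in $f$, and $\langle\mathbf 1,A\rangle_l=|A|/N$.

Let $\mathcal B=(B_1,\dots,B_t)$ be a sequence of sets of voters. A list $l$ is *bad* for $(\mathcal E,\mathcal B)$ if
$$\big|\langle f_l,\ S\cap B_{j_1}\cap\dots\cap B_{j_{n+1}}\rangle_l\big|>\delta$$
for some indices $j_1,\dots,j_{n+1}$, not necessarily distinct. The explanation is *plausible* if, for every $\mathcal B$, at most $\delta L/t$ lists are bad.

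Renaming the levels of a list, and composing $f_l$ with the inverse renaming, changes none of these sums. Plausible explanations therefore remain plausible after the levels are renamed.

### 3.2 Jury Selection Algorithm

> **Algorithm 1: Jury Selection**
>
> **Initialization:** On each list, rename the levels in order of their first appearance among voters $1,\dots,N$. For each $l$, let $W_l$ be the space of constant functions on $[n]$, and let the jury $J_l$ consist of all voters.
>
> **While** some plausible explanation $(S,f_1,\dots,f_L)$ has $f_l\notin W_l$ for more than $\delta L$ lists, choose one. For each of those lists, set
> $$W_l\leftarrow W_l+\operatorname{span}\{f_l\},\qquad J_l\leftarrow J_l\cap S .$$
>
> **Output** the juries $J_1,\dots,J_L$.

The update depends only on $S$ and the permutations, because $W_l$ contains the constants. Among these finitely many possibilities we take the first eligible one in a fixed order. The renamed array is the same for $X$ and $\pi X$, and hence so are the juries.

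The idea is as follows. Without the order of the levels we cannot tell which plausible explanation is true, so we seek a jury which is unbiased under all of them. Dismissing everyone whom some explanation accuses could leave nobody. It suffices, however, to act on a *basis* of explanations. This dismisses at most $n-1$ coalitions. If $N>nK$, some jurors survive the removal of one further coalition, and their votes tie any further explanation to the basis.

### 3.3 Correctness Proof

**Lemma 1.** *The true explanation is plausible with probability at least $1-e^{-N}$.*

*Proof.* Put $u=\delta^2N/n^2$, so that $u\ge9n\ln N$. Since $3n/\sqrt N\le\delta\le1$, we have $t\le3n/\delta\le\sqrt N$ and $4/\delta\le\sqrt N$. Also $\delta^5L\ge36n^4$. Consequently
$$e^u\ge\frac{4t^{n+2}}{\delta}\qquad\text{and}\qquad\delta^3L\ge4n^2t^2. \tag{1}$$

Fix $\mathcal B$. For a fixed $A\subseteq H$, Hoeffding's inequality gives
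$$\Pr\big(|\langle f_l^*,A\rangle_l|>\delta\big)\le2e^{-2u}.$$
Each list is therefore bad for $(\mathcal E^*,\mathcal B)$ with probability at most $2t^{n+1}e^{-2u}$. These events are independent, since each involves only the honest votes on one list.

Let $Y$ be the number of bad lists. The first inequality in (1) gives
$$\mathbb E\,e^{uY}\le\exp\big(2t^{n+1}e^{-u}L\big)\le\exp\Big(\frac{\delta L}{2t}\Big).$$
Markov's inequality, the bound $u\ge1$ and the second inequality in (1) now give
$$\Pr\Big(Y>\frac{\delta L}{t}\Big)\le\exp\Big(-\frac{u\delta L}{2t}\Big)\le e^{-2Nt}.$$
There are $2^{Nt}$ sequences $\mathcal B$, and $2^{Nt}e^{-2Nt}\le e^{-N}$. ∎

Each round of the algorithm increases $\sum_l\dim W_l$ by more than $\delta L$. The algorithm therefore stops after $m\le t-2$ rounds. Each list is updated at most $n-1$ times, so
$$|J_l|\ge N-(n-1)K. \tag{2}$$

**Lemma 2.** *Suppose that $\gamma=1-n\beta>0$ and that $\mathcal E^*$ is plausible. Let $U$ be any set of voters, possibly depending on the votes. Then all but at most $2\delta L$ lists satisfy*
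$$|\langle f_l^*,A\rangle_l|\le c_n\delta/\gamma\quad\text{for each }A\in\{J_l,\ \ J_l\cap U,\ \ J_l\cap U\cap H,\ \ U\cap H\}.$$

*Proof.* We work with the renamed levels. Let $\mathcal E^j=(S^j,f_1^j,\dots,f_L^j)$ be the explanation chosen in round $j$. Take $\mathcal B=(S^1,\dots,S^m,H,U)$, padded to length $t$ by repetitions.

Discard the lists which are bad for $\mathcal B$ and one of $\mathcal E^1,\dots,\mathcal E^m,\mathcal E^*$. There are at most $(m+1)\delta L/t\le\delta L$ of them. Discard also the lists with $f_l^*\notin W_l$. There are at most $\delta L$ of these, because the algorithm has stopped.

Fix a remaining list $l$. The bound for $U\cap H$ holds because $l$ is not bad for $(\mathcal E^*,\mathcal B)$.

Let $I$ be the set of rounds which updated $l$. Then $|I|\le n-1$ and $J_l=\bigcap_{j\in I}S^j$. The functions $\mathbf 1$ and $f_l^j$, $j\in I$, form a basis of $W_l$, so we can write
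$$f_l^*=b_0\mathbf 1+\varphi,\qquad\varphi=\sum_{j\in I}b_jf_l^j .$$
Modulo constants, $f_l^*$ and the $f_l^j$ are permutations of $[n]$. These permutations determine the coefficients $b_j$ for $j\in I$. There are finitely many possibilities, so $\sum_{j\in I}|b_j|\le\kappa$ for some $\kappa$ which depends only on $n$.

Let $A$ be one of $J_l$, $J_l\cap H$, $J_l\cap U$ and $J_l\cap U\cap H$. It is an intersection of at most $n+1$ members of $\mathcal B$, and it is contained in $S^j$ for every $j\in I$. Thus $|\langle f_l^j,A\rangle_l|\le\delta$ for every $j\in I$, and
$$|\langle\varphi,A\rangle_l|\le\kappa\delta. \tag{3}$$

It remains to bound $b_0$. By (2), the set $J_l\cap H$ has at least $N-nK=\gamma N$ members. Since $l$ is not bad for $(\mathcal E^*,\mathcal B)$, inequality (3) gives
$$\gamma|b_0|\le|\langle f_l^*-\varphi,\ J_l\cap H\rangle_l|\le(1+\kappa)\delta .$$
Combining this with (3), we obtain $|\langle f_l^*,A\rangle_l|\le|b_0|+\kappa\delta\le(1+2\kappa)\delta/\gamma$. ∎

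### 3.4 Rating Procedures

All scores below lie in $[1,n]$. The failure event of Lemma 1, together with any $2\delta L$ exceptional lists, therefore contributes at most $(n-1)(e^{-N}+2\delta)\le3n\delta$ to the error.

**Proof of Theorem 1(a).** Let $\rho_{li}$ be the fraction of the jury $J_l$ which voted for level $i$. This assessment is decoupled, and $R_1(\rho_l)$ is the jury's mean vote. By (2), $|J_l|>N/n$. On the lists covered by Lemma 2,
$$|R_1(\rho_l)-q_l|=\frac N{|J_l|}\,|\langle f_l^*,J_l\rangle_l|\le nc_n\delta/\gamma .\qquad∎$$

**Proof of the upper bound in Theorem 3.** Let $U$ be the set of voters who are absent from at most $2DL$ juries. By (2) there are at most $DNL$ absences in total, so $|U|\ge N/2$. Give equal trust ranks to the members of $U$ and rank zero to everyone else. This assessment is voter-weighted, and
$$|R_1(\rho_l)-q_l|\le2|\langle f_l^*,U\rangle_l|.$$
We decompose
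$$\langle f_l^*,U\rangle_l=\langle f_l^*,U\cap H\rangle_l+\langle f_l^*,J_l\cap U\rangle_l-\langle f_l^*,J_l\cap U\cap H\rangle_l+\langle f_l^*,(U\cap C)\setminus J_l\rangle_l .$$
Lemma 2 bounds the first three terms. The last has absolute value at most $(n-1)|(U\cap C)\setminus J_l|/N$. By the definition of $U$, the average of this quantity over all lists is at most $(n-1)\beta\cdot2D=2D^2$. ∎

**Proof of Proposition 4.** Keep the original levels. Choose a plausible explanation $(S,f_1,\dots,f_L)$ with $f_l(i)=i-x_l$ for all $l$, and output the $x_l$. If there is none, output the plain averages.

Suppose that $\mathcal E^*$ is plausible, and let $\mathcal B$ contain $S$ and $H$. On all but at most $2\delta L/t$ lists,
$$(1-2\beta)|x_l-q_l|\le|\langle f_l^*-f_l,\ S\cap H\rangle_l|\le2\delta .\qquad∎$$

**Running time.** Algorithm 1 uses exhaustive search, but any fixed accuracy can be reached in linear time. Fix $n$ and $\beta<\beta'<1/n$. Sample $M$ voters uniformly without replacement, and split the lists into blocks of between $M$ and $2M$ lists. Apply the method of Theorem 1(a) to each block, with coalition bound $\lceil\beta'M\rceil$.

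By Hoeffding's inequality, the sample exceeds this bound with probability at most $e^{-2M(\beta'-\beta)^2}$. Conditional on any other sample, each block is an instance to which the theorem applies. A large enough constant $M$ thus gives any prescribed positive error for all $N,L\ge M$. The constant in the running time is very large, and we do not claim that the procedure is practical.

## 4. Limits of Robustness

### 4.1 Relabelling the Votes

Our attacks have a common form. We split the voters into groups $G_h$ of at most $K$ members each. We draw an array $Z$ with independent entries from a set of $n$ *symbols*, identified arbitrarily with $[n]$. Bijections $\pi_l$ from symbols to levels then give the votes $X=\pi Z$.

Different bijections make different groups dishonest. For a decoupled assessment, however, the distribution of the credibility degrees of the *symbols* does not depend on the bijections.

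**Lemma 3.** *Suppose that there are at least two groups, and let $P_h$ be a distribution on the symbols for each group $G_h$. Suppose that a random triple $(g,\pi,q)$, consisting of a group index, a bijection and a number, satisfies:*

1. *$\sum_aP_h(a)\pi(a)=q$ for all $h\ne g$, with probability one;*
2. *$\mathbb E[\pi(a)-q]\ge\eta$ for every symbol $a$.*

*Then every decoupled averaging method has error at least $\eta$.*

*Proof.* Replacing $\rho_{li}$ by $\rho_{li}^p/\sum_j\rho_{lj}^p$ preserves decoupling, so we may assume $p=1$. Draw $Z_{rl}$ from $P_h$ for $r\in G_h$, and put $\bar\rho=\mathbb E\,\rho(Z)$.

Fix a value of the triple and apply $\pi$ on every list. By condition 1, this gives an instance with coalition $G_g$ and all qualities equal to $q$. By decoupling, in this instance
$$\mathbb E[\hat q_l-q]=\sum_a\bar\rho_{la}\big(\pi(a)-q\big).$$
By condition 2, the average of the right side over the triple is at least $\eta$ for every $l$. Hence one of these instances has error at least $\eta$. ∎

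The lemma also covers the choice of a most credible level with uniformly random tie-breaking. That rule is $R_1$ applied to the decoupled assessment which gives all credibility to the chosen level.

### 4.2 Attack Scenarios

**Scenario 1: a long scale.** Suppose that $2k\le n$. We use $k\ge2$ groups, which is possible because $N\le kK$. Each group owns two symbols, and $P_h$ is uniform on the pair owned by $G_h$. Choose $g$ uniformly and assign the levels as follows.

- The pair of $G_g$ receives $\{n-1,n\}$.
- The other pairs receive $\{i,\ 2k-1-i\}$ for $i=1,\dots,k-1$.
- The $n-2k$ unowned symbols receive $2k-1,\dots,n-2$.

Within each pair, and among the unowned symbols, the assignment is uniformly random.

Condition 1 holds with $q=k-\frac12$. An owned symbol has $\mathbb E[\pi(a)-q]=(n-k)/k$. An unowned symbol has $\mathbb E[\pi(a)-q]=n/2-1\ge n/k-1$. Lemma 3 gives error at least $n/k-1$.

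**Scenario 2: the threshold.** Scenario 1 spends two levels on each group. To reach $\beta=1/n$, we must hide the coalition among $n$ groups using only $n$ levels. For $n=4$ the following vote distributions do this.

| Group | Level 1 | Level 2 | Level 3 | Level 4 | Mean |
|---|---|---|---|---|---|
| $G_0$ | 0.1 | 0.5 | 0.4 | 0 | 2.3 |
| $G_1$ | 0.4 | 0 | 0.5 | 0.1 | 2.3 |
| $G_2$ | 0.5 | 0.1 | 0 | 0.4 | 2.3 |
| $G_3$ | 0 | 0.4 | 0.1 | 0.5 | **3.1** |

The last group is biased. Yet the renaming $2\to3\to1\to4\to2$ permutes the four rows cyclically, so concurrence cannot reveal which group that is.

For general $n$, arrange $n$ consecutive integers around a cycle in the order $0,-1,1,-2,2,\dots$. That is, define $z$ on $\mathbb Z_n$ by
$$z(j)=(-1)^j\lceil j/2\rceil,\qquad 0\le j\le n-1.$$
Let $\chi$ be the indicator function of the point $n-1$.

**Lemma 4.** *There are a distribution $P$ on $\mathbb Z_n$ and numbers $c,d$ with $|d|\ge n/6$ such that*
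$$\sum_iP(i)\,z(h+i)=c+d\,\chi(h)\qquad\text{for all }h\in\mathbb Z_n. \tag{4}$$

*Proof.* For $0\le h\le n-2$, the sum $z(h)+z(h+1)$ is $-1$ if $h$ is even and $0$ if $h$ is odd. For $h=n-1$ it is $z(n-1)$.

*Even $n$.* Here $z(n-1)=-n/2$. Take the weights
$$\omega(i)=\mathbf 1[i=0]+\mathbf 1[i=1]+\frac4{n^2}\mathbf 1[i\text{ is even}].$$
The values of $z$ sum to $\frac n4(\frac n2-1)$ over the even positions and to $-\frac n4(\frac n2+1)$ over the odd positions. The last term of $\omega$ therefore contributes $\frac12-\frac1n$ for even $h$ and $-\frac12-\frac1n$ for odd $h$. Hence
$$\sum_i\omega(i)z(h+i)=-\frac12-\frac1n-\frac n2\chi(h).$$
Dividing by the total weight $2+2/n$ gives (4), with
$$\frac{|d|}n=\frac{n}{4(n+1)}\ge\frac16.$$

*Odd $n=2m+1$.* Here $z(n-1)=m$. Let $\sigma$ be the shift $(\sigma y)(h)=y(h+1)$, and put $\lambda=m/(m+1)$. The function $(1+\sigma)^2z$ equals $-1$ for $h\le n-3$, equals $m$ at $h=n-2$, and equals $m-1$ at $h=n-1$. Thus
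$$(1+\sigma)^2z=-\mathbf 1+(m+1)(\sigma+\lambda)\chi. \tag{5}$$
Since $n$ is odd and $\sigma^n=1$, the operator $\sigma+\lambda$ has the inverse
$$Q=\frac1{1+\lambda^n}\sum_{i=0}^{n-1}(-\lambda)^i\sigma^{n-1-i},$$
whose coefficients lie in $[-1,1]$. Define weights $\omega(i)$ by
$$\sum_{i=0}^{n-1}\omega(i)\sigma^i=Q(1+\sigma)^2+(1-\lambda)^2\sum_{i=0}^{n-1}\sigma^i .$$
Expanding $1+\sigma=(\sigma+\lambda)+(1-\lambda)$, we see that the right side equals
$$\sigma+(2-\lambda)+(1-\lambda)^2\Big(Q+\sum_i\sigma^i\Big).$$
All the weights are therefore nonnegative. By (5), this operator maps $z$ to a constant plus $(m+1)\chi$. Applying it to $\mathbf 1$ shows that the total weight is
$$\frac4{1+\lambda}+n(1-\lambda)^2=\frac{4(m+1)}n+\frac n{(m+1)^2}.$$
After normalization we obtain (4), with
$$\frac dn=\Big(4+\frac{n^2}{(m+1)^3}\Big)^{-1}\ge\Big(4+\frac4{m+1}\Big)^{-1}\ge\frac16 .\qquad∎$$

Now let $\beta\ge1/n$, and index $n$ groups and the symbols by $\mathbb Z_n$. Replacing $z$ by $-z$ if necessary and adding a constant, we may assume that $d>0$ and that $z$ is a bijection onto $[n]$.

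Put $P_h(a)=P(a-h)$ and $\pi(a)=z(a+\tau)$, with $\tau$ uniform on $\mathbb Z_n$. By (4), condition 1 holds with $q=c$ and $g=n-1-\tau$. Averaging (4) over $h$ shows that $z$ has mean $c+d/n$. Thus $\mathbb E[\pi(a)-q]=d/n$ for every symbol. Lemma 3 gives error at least $d/n\ge1/6$. For $n=10$ the bound is $d/n=5/22$.

**Proof of Theorem 1(b).** Only the bound $D/12$ remains. We have $k<1/\beta+1\le3/(2\beta)$. If $2k\le n$, Scenario 1 gives error at least
$$\frac nk-1\ge\frac n{2k}\ge\frac D3.$$
Otherwise $1/\beta>k-1\ge(n-1)/2$, so $D<2$. Scenario 2 then gives error at least $1/6>D/12$. ∎

**Scenario 3: a general aggregator (proof of Theorem 2).** We make a single credibility vector responsible for $n$ freely chosen answers, although it has only $n-1$ degrees of freedom.

Index $n$ groups and the symbols by $\mathbb Z_n$. Define
$$\pi_g(a)=1+\big((a-g)\bmod n\big),\qquad\Phi(\rho)=\big(R(\pi_g\rho)\big)_{g\in\mathbb Z_n}\in\mathbb R^n .$$
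The map $\Phi$ is Lipschitz on each of finitely many sets covering $\Delta$. For small $\xi>0$, the simplex can be covered by $O(\xi^{1-n})$ sets of diameter $\xi$. Hence $\Phi(\Delta)$ can be covered by $O(\xi^{1-n})$ closed balls of radius $O(\xi)$, and its closure has $n$-dimensional volume zero.

We can therefore choose $y\in\mathbb R^n$ with $\|y\|_\infty\le1/(2n)$, and $\eta>0$, such that
$$\sum_g\Big|R(\pi_g\rho)-\frac{n+1}2-y_g\Big|\ge n\eta\qquad\text{for all }\rho\in\Delta. \tag{6}$$
Both $y$ and $\eta$ depend only on $R$ and $n$.

For each $h$, define $v^h$ by $v_g^h=y_g$ for $g\ne h$, and $v_h^h=-\sum_{g\ne h}y_g$. Its entries sum to zero and have absolute value at most $1/2$. Thus
$$P_h(a)=\frac{1+v_{a+1}^h-v_a^h}{n}$$
is a distribution. The difference $\pi_g(a-1)-\pi_g(a)$ is $n-1$ for $a=g$ and $-1$ otherwise. Summation by parts gives
$$\sum_aP_h(a)\pi_g(a)=\frac{n+1}2+\frac1n\sum_av_a^h\big(\pi_g(a-1)-\pi_g(a)\big)=\frac{n+1}2+v_g^h .$$

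Draw $Z_{rl}$ from $P_h$ for $r\in G_h$. For each $g$, applying $\pi_g$ on every list gives an instance with coalition $G_g$ and all qualities equal to $\frac{n+1}2+y_g$. In that instance $\hat q_l$ is distributed as $R(\pi_g\rho_l(Z))$. By (6), the errors of these $n$ instances sum to at least $n\eta$. ∎

**Scenario 4: one trust rank per voter (proof of the lower bound in Theorem 3).** Here the coalition attacks only some of the products. On the others, honest groups show the same pattern of concurrence.

Use $k$ groups, and put $s=\lfloor(n-1)/2\rfloor$, so that $1\le s<k$. On each list declare $s$ distinct groups *special*, taking the groups in rotation. Since $L\ge k$, each group is special on at least $\lfloor sL/k\rfloor\ge sL/(2k)$ lists.

On a given list, each special group owns a pair of symbols, and its members choose uniformly from that pair. All other voters choose one common symbol. This defines $Z$ and uses $2s+1\le n$ symbols per list.

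The trust ranks sum to one, so some group has $\mathbb E\,w(G_g)\ge1/k$, where $w(G_g)=\sum_{r\in G_g}w_r(Z)$. Make this group the coalition, and assign the levels as follows.

- If $G_g$ is not special on $l$, the common symbol receives $q_l=s+1$. The pairs receive $\{q_l-i,\ q_l+i\}$ for $1\le i\le s$.
- If $G_g$ is special on $l$, the common symbol receives $q_l=s$, and the pair of $G_g$ receives $\{n-1,n\}$. The other pairs receive $\{q_l-i,\ q_l+i\}$ for $1\le i\le s-1$.

The unused symbols receive the remaining levels, and have credibility zero. Orient each pair uniformly at random, independently of $Z$. Every choice of orientations gives an instance.

Consider a list on which $G_g$ is special, with pair $\{a,b\}$. Fix $Z$ and the trust ranks, and average over the orientations. The common symbol and the honest pairs contribute zero to $\hat q_l-q_l$. The average of $\hat q_l-q_l$ is therefore
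$$\Big(n-s-\frac12\Big)\frac{\rho_{la}^p+\rho_{lb}^p}{\sum_j\rho_{lj}^p}\ \ge\ \Big(n-s-\frac12\Big)2^{1-p}\,w(G_g)^p .$$
Here we used $\rho_{la}+\rho_{lb}=w(G_g)$ and $\sum_j\rho_{lj}^p\le1$.

By Jensen's inequality, $\mathbb E\,w(G_g)^p\ge k^{-p}$. Some choice of orientations thus has error at least
$$(2k)^{1-p}\,\frac{s\,(n-s-\frac12)}{2k^2}.$$
The numerator is $n(n-1)/4$ for odd $n$ and $(n-2)(n+1)/4$ for even $n$. Both are at least $(n-1)^2/4$ when $n\ge3$. Since $\beta<1/3$, we also have $k<4/(3\beta)$. The fraction is therefore at least $9D^2/128>D^2/15$. ∎

### 4.3 Discussion

The attacks demand little of the colluders. They vote independently of one another and never see an honest vote. In Scenario 1, each honest voter has a fixed personal noise distribution which is symmetric about the true quality.

The results concern the estimation of a common mean. They give no lower bound for finding the most popular level, a task which does not depend on the order. They also use honest voters whose noise distributions differ, and we make no claim about a threshold for identically distributed honest votes. Our upper bounds assume that every voter rates every product, and we have not optimized their constants $c_n$.

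## 5. Related Work

The decoupling principle and the aggregators $R_p$ come from [1], where robustness is evaluated experimentally. Trust ranks based on concurrence also appear in the voter scoring of Lee et al. [8] and in the group-based ranking of Gao et al. [5]. Iterative filtering [4, 7] uses numerical distances between ratings. So does the extension of [1] by Rezvani et al. [9], and our lower bounds do not apply to these methods. Unbiased raters with individual noise levels already appear in [7]. We know of no earlier lower bound for the class of all decoupled assessments.

The closest mathematical precedent is multidimensional Byzantine agreement, studied by Vaidya and Garg [2] and by Mendes and Herlihy [3]. Vaidya and Garg show that synchronous agreement on a point in the convex hull of the correct inputs in $\mathbb R^d$, despite $f$ faults, requires exactly $\max\{3f+1,(d+1)f+1\}$ processes. With $d=n-1$, the second term is our condition $N>nK$. Hardt and Moitra [6] efficiently recover a $d$-dimensional subspace of $\mathbb R^n$ which contains more than a fraction $d/n$ of the given points, under a general position assumption. For hyperplanes this again permits a fraction of outliers below $1/n$.

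The same count of dimensions underlies our threshold, but those results give neither direction of Theorem 1. They assume that the points are observed, whereas we see one vote from each distribution, and the distribution may change from product to product. In the other direction, our scores need not come from the convex hull of the honest distributions. They need only have the correct mean on an equally spaced scale. A lower bound must therefore give all honest groups the same mean under each of several permutations of that scale, which is what Lemma 4 does.

Comparing two candidate sets of honest voters on their intersection is the resilience argument of Steinhardt, Charikar and Valiant [10]. Proposition 4 applies it directly. Lemma 2 extends it to explanations which disagree about the meaning of the labels.

## 6. Conclusion

For independent unbiased honest votes and a fixed piecewise Lipschitz aggregator, a decoupled method can remove the influence of colluders only when their fraction is below $1/n$. The jury method does so throughout that range. For $n\ge3$, no method with one concurrence-based trust rank per voter and an aggregator $R_p$ does so at any positive fraction. In this model, the refinement anticipated in [1], namely using the order of the levels, raises the attainable threshold from $1/n$ to $1/2$.

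It remains open whether a polynomial-time decoupled method can achieve polynomially small error for every fixed $n$ and $\beta<1/n$, and what the threshold becomes when most ratings are missing.

## References

[1] M. Allahbakhsh and A. Ignjatovic. Rating through voting: An iterative method for robust rating. arXiv:1211.0390, 2012.

[2] N. H. Vaidya and V. K. Garg. Byzantine vector consensus in complete graphs. In *PODC*, 2013. arXiv:1302.2543.

[3] H. Mendes and M. Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. In *STOC*, 2013.

[4] C. de Kerchove and P. Van Dooren. Iterative filtering in reputation systems. *SIAM J. Matrix Anal. Appl.*, 31(4):1812–1834, 2010.

[5] J. Gao, Y.-W. Dong, M.-S. Shang, S.-M. Cai, and T. Zhou. Group-based ranking method for online rating systems with spamming attacks. *EPL*, 110:28003, 2015.

[6] M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In *COLT*, 2013. arXiv:1211.1041.

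[7] P. Laureti, L. Moret, Y.-C. Zhang, and Y.-K. Yu. Information filtering via iterative refinement. *EPL*, 75:1006, 2006.

[8] C. T. Lee, E. M. Rodrigues, G. Kazai, N. Milic-Frayling, and A. Ignjatovic. Model for voter scoring and best answer selection in community Q&A services. In *WI-IAT*, pages 116–123, 2009.

[9] M. Rezvani, M. Allahbakhsh, L. Vigentini, A. Ignjatovic, and S. Jha. An iterative algorithm for reputation aggregation in multi-dimensional and multinomial rating systems. In *ICT Systems Security and Privacy Protection*, 2015.

[10] J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.
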